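# RARELY, NOT SLOWLY: HOW LONG A SERIAL SPECTRAL–SPATIAL MODEL NEEDS TO LEARN THE SPECTRAL CUE

Claude

*Autonomous unpublished manuscript*

## Abstract

A serial spectral–spatial classifier encodes each pixel's spectrum and passes the encoded neighbourhood to a head. Slowing the head has been observed to improve the encoder at matched loss, but not after equally many updates. We ask how few updates can put the centre pixel's cue into the encoder when the head's rate may be reduced by an arbitrary schedule. We take a linear encoder on $S$ channels, a linear head initialized at zero, the logistic loss, and context up to $R>1$ times stronger than the centre cue. Up to powers of $\log S$, the worst-case answer is
$$\exp\sqrt{2\log R\,\log S}.$$
It is attained, under moment assumptions alone, by updating the head at full rate about $\sqrt{\log S}$ times and freezing it in between. On noiseless cues no schedule does better. There, constant rates, warm-up, decay and all other schedules with boundedly many changes of direction need a power of $S$. For Gaussian cues we also find the exact training-time exponent of constant rates, which determines when a slow head beats a fast one.

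## 1 Introduction

Anonymous (2027) study tissue classifiers in which evidence from neighbouring pixels suppresses learning of the centre pixel's spectrum. Their intervention multiplies the head's learning rate by a constant $\kappa\le1$. In their synthetic experiment, a slow head leaves the better encoder when runs stop at the same loss. A fast head leaves the better one when runs stop after the same number of steps. Their theorem concerns the first comparison, and they point out that it does not explain the second.

So slowing the head costs time, and we ask how much of that cost is necessary. *Among all ways of holding the head back, which makes the centre cue accessible soonest, and how soon?*

**Contributions.**

- **The optimal time.** We bound the worst-case training time of the best schedule above and below, with the same constant in the exponent. The lower bound includes adaptive schedules (Theorem 1(b), (c)).
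- **Fast schedules must oscillate.** A schedule with $m$ monotone pieces needs $S^{\Omega(1/m)}$ steps on noiseless cues. The gap to the optimum exceeds every fixed power of the optimal time (Theorem 1(a)).
- **When slowing saves time.** At a constant rate with noisy cues, one pays either for the amplitude of a contextual cue or for its predictivity. We give the exact exponent (Theorem 2).

**Related work.** The suppression is a form of gradient starvation (Pezeshki et al., 2021), and the contrast between availability and predictivity is due to Hermann et al. (2024). LaBonte & Muthukumar (2026) prove suppression in a ReLU network over a prescribed horizon, with one rate for both layers. Exact solutions for linear networks hold the ratio of the layer rates fixed (Saxe et al., 2014; Kunin et al., 2024; Dominé et al., 2025).

The closest work on choosing this ratio is by Pang et al. (2026), who analyse one and two steps. Zeng et al. (2026) prove convergence rates with a fast head, and Bordelon & Mori (2026) optimize a global schedule for fixed random features. Non-monotone step sizes are known to accelerate convex optimization polynomially (Altschuler & Parrilo, 2025). Our increment is a matching pair of feature-learning bounds over all head schedules and the whole training horizon, with a superpolynomial separation from monotone schedules.

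## 2 Model, schedules, and what counts as learning

**Serial model.** A patch is a matrix $X\in\mathbb R^{(r+1)\times S}$ with label $Y\in\{-1,1\}$. Row $0$ is the centre spectrum and rows $1,\dots,r$ are its neighbours. A shared encoder $W\in\mathbb R^{K\times S}$, with $K\ge r+1$, and a head $B\in\mathbb R^{(r+1)\times K}$ give the logit $\langle\Theta,X\rangle$, where $\Theta=BW$. Matrix norms are Frobenius unless marked. Put
$$\mathcal L(\Theta)=\mathbb E\log(1+e^{-Y\langle\Theta,X\rangle}),\qquad G_t=-\nabla\mathcal L(B_tW_t).$$
A *schedule* is any sequence $\kappa_t\in[0,1]$, and training is gradient descent:
$$W_{t+1}=W_t+\eta B_t^\top G_t,\qquad B_{t+1}=B_t+\eta\kappa_tG_tW_t^\top. \tag{1}$$

**Two cues.** Let $A=\mathbb E[YX]$. Its centre row is the spectral cue, with unit direction $u$. Its other rows are the contextual cues. Fix $0<\alpha<\beta$, $R=\beta/\alpha$ and $\Lambda\ge(r+1)\beta^2$.

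A distribution, possibly an empirical one, is *admissible* if the $r+1$ singular values of $A$ lie in $[\alpha,\beta]$ and $\mathbb E\langle\Theta,X\rangle^2\le\Lambda\|\Theta\|^2$ for all $\Theta$. One admissible case is *noiseless data*, where $X=YA$ and
$$A=\sum_{i=0}^r s_ie_iu_i^\top,\qquad s_0=\alpha,\quad s_1=\beta,\quad \alpha\le s_i\le\beta. \tag{2}$$
Here $e_i$ indexes the sites and $u_0=u,u_1,\dots,u_r$ are orthonormal.

**Initialization.** We take $B_0=0$, corresponding to the zero-sum readout of Anonymous (2027). The encoder satisfies $W_0W_0^\top=I$ and
$$\chi^{-1}|x|\le\sqrt S\,|W_0x|\le\chi|x|\qquad\text{for }x\in\operatorname{row}(A). \tag{3}$$
For fixed $K$ and uniformly random orthonormal rows, the restriction of $\sqrt S\,W_0$ to $\operatorname{row}(A)$ converges in law to a Gaussian matrix. So (3) holds with probability arbitrarily close to one for a suitable constant $\chi$.

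**Accessibility and training time.** We use the measure $h(W)=|P_{\operatorname{row}(W)}u|^2$ of Anonymous (2027). If the centre spectrum is $\alpha Yu$ plus isotropic Gaussian noise of variance $\sigma^2$, with balanced labels, the best probe on its encoding has accuracy $\Phi(\alpha\sqrt h/\sigma)$. Initially $h\asymp1/S$.

Fix $h_*\in(0,1)$ and $0<\eta\le2/\beta$. The *training time* $T$ is the first $t$ with $h(W_t)\ge h_*$. Throughout, $S$ is sufficiently large, and $c,C>0$ depend only on the fixed parameters.

## 3 Main result: the fastest head schedule

**Theorem 1 (Training time of the spectral cue).** *Put*
$$\ell=\sqrt{2\log R\,\log S},\qquad \gamma=\frac{\log(1+\eta\beta/2)}{\log(1+\eta\alpha/2)},$$
*so that $\gamma>1$, and $\gamma\to R$ as $\eta\to0$.*

**(a) Slow heads.** *On noiseless data, every constant schedule has $T\ge cS^{\gamma-1}$. Every schedule that changes direction fewer than $m$ times has $T\ge cS^{c/m}$, with $c$ independent of $m$.*

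**(b) Rare updates.** *Let*
$$n=\Big\lfloor\frac{\ell-2\log\ell}{4\log R}\Big\rfloor,\qquad \tau=\Big\lceil\frac{4(\ell\sqrt S)^{1/n}}{\eta^2\alpha^2}\Big\rceil .$$
*Set $\kappa_t=1$ when $\tau$ divides $t$, and $\kappa_t=0$ otherwise. On every admissible distribution, $h(W_{n\tau})\ge1-C/\log S$. Hence*
$$T\le n\tau\le C\ell^3e^{\ell}.$$
*The loss stays within $C/\log S$ of $\log2$ up to step $n\tau$.*

**(c) Optimality.** *On noiseless data, every schedule has*
$$T\ge c\,\ell^{-1/2}e^{\ell}.$$

*Proof sketch.* A head update followed by $\tau$ encoder steps acts as one power iteration. It multiplies the spectral cue by order $\tau$, and the strongest contextual cue by $R^2$ times as much. The context thus gains a factor $R^2$ per head update, however long the wait. Learning the spectral cue requires $\tau^n\approx\sqrt S$. Finishing before the context fits the labels requires $R^{4n}\lesssim\tau$. The two conditions meet at $\log\tau\approx\ell$.

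For the converse, every schedule multiplies a cue of amplitude $s$ by $f(s^2)$, where $f$ is a polynomial with only negative real zeros. Its linear factors play the role of the periods and obey the same trade-off. Appendix A gives the proof.

**Scope of the theorem.** The constant schedule $\kappa=1/\tau$ has the same average rate as the schedule in (b), yet it takes at least $cS^{\gamma-1}$ steps on noiseless data. By (a), any schedule with $T=e^{O(\ell)}$ on such data changes direction $\Omega(\sqrt{\log S})$ times. The number of oscillations in (b) is therefore of optimal order too.

Rare updates also acquire the cue before the loss reaches any fixed threshold below $\log 2$, so their speed does not come from fitting further. The theorem concerns the encoder only. The head at step $n\tau$ has yet to be fitted.

## 4 Noisy cues: when a slow head saves time

Noise keeps the residual from vanishing, so a fast head may learn the spectral cue after fitting the context. To quantify this, keep $A$ as in (2), extend the $u_i$ to an orthonormal basis, and let $YX=A+N$. In the basis $e_iu_j^\top$, the entries of $N$ are independent centred Gaussians. Entry $(i,i)$ has variance
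$$\sigma_i^2=\frac{s_i^2}{2E_i\log S},\qquad E_i>0\text{ fixed}.$$
All other entries have variance $\sigma^2=\sigma_0^2$, and we assume $\sigma_i\ge\sigma$.

This is a Gaussian version of the constructed contexts of Anonymous (2027). Cue $i$ has relative amplitude $R_i=s_i/\alpha$, and its sign predicts the label with error $S^{-E_i+o(1)}$. We train by gradient flow, $\dot W=B^\top G$ and $\dot B=\kappa GW^\top$, and define $T$ in continuous time.

**Theorem 2 (Amplitude or predictivity).** *Let $\kappa=S^{-2a_S}$, where $0\le a_S\to a<\infty$, and put*
$$\Psi(a)=a+\sum_{i\ge1:\ R_i>1+a}E_i.$$

**(a) A given rate.** *We have $T\ge S^{\Psi(a)-o(1)}$. If $a\ne R_i-1$ for all $i\ge1$, then $T=S^{\Psi(a)+o(1)}$.*

**(b) The best rate.** *The infimum of $T$ over $\kappa\in(0,1]$ is $S^{\min\Psi+o(1)}$. If all neighbours have amplitude $\beta$, then*
$$\min\Psi=\min\{R-1,\,E\},\qquad E=\sum_{i\ge1}E_i.$$

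*Proof sketch.* Slowing the head stretches time by $S^a$. A cue with $R_i>1+a$ is still fitted before the spectral cue is learned, and it then shrinks the residual by $S^{-E_i}$. Appendix B gives the proof.

**Reading.** With equal contextual amplitudes, the ordinary head $\kappa=1$ has exponent $E$. Slowing lowers the exponent exactly when $E>R-1$, that is, when the context's own error rate is polynomially smaller than $S^{1-R}$.

The synthetic experiment of Anonymous (2027) has contextual error $0.05$ and $S^{1-R}\approx10^{-5}$. The criterion then favours the fast head, as they observe at equal updates. This agreement is only qualitative, since their head is nonlinear.

In the model of this section every constant rate has a positive exponent, while rare updates have exponent zero (Remark A.1).

## 5 Limitations and conclusion

**Conclusion.** Strong, reliable context forces polynomial training time on every constant head rate. Concentrating the head's updates reduces the time to $\exp\sqrt{2\log R\log S}$, up to logarithmic factors, and this is optimal in the worst case.

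**Recommendation.** Experiments that multiply the head's rate by $\kappa$ should include an arm that updates it at full rate once every $1/\kappa$ steps.

**Limitations.** Both modules are linear. The results are asymptotic, the period is tuned using $\alpha,\beta,\eta,S$, and we report no experiments. The lower bound over all schedules is proved for noiseless data; by Theorem 2, even the constant-rate exponent vanishes as $E\to0$.

The bounds concern reductions of the head's rate from a zero head. A suitably scaled fixed head (compare Hoffer et al., 2018), or one update far above the base rate, lies outside this class and can skip all but the last period of our construction.

## A Proof of Theorem 1

For the lower bounds we may assume $T<\infty$. Since $W_1=W_0$, we have $T\ge2$.

**Lemma A.1 (A schedule is a polynomial filter).** *On noiseless data, under any schedule, there are $\delta_t\in(0,\eta/2]$ such that the polynomials in $z$ defined by*
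$$f_0=1,\quad p_0=0,\qquad f_{t+1}=f_t+\delta_tzp_t,\qquad p_{t+1}=p_t+\delta_t\kappa_tf_t \tag{4}$$
*have the following properties.*

1. *$0\le sp_t(s^2)\le f_t(s^2)$ for $0\le s\le\beta$.*
2. *$f_T(\alpha^2)\ge c\sqrt S$ and $f_T(\beta^2)\le C\sqrt{ST}$.*
3. *Every zero of $f_t$ is real and negative.*

*Proof.* Put $q_t=\langle B_tW_t,A\rangle$, $\delta_t=\eta/(1+e^{q_t})$ and $w_i=W_0u_i$. Then $\eta G_t=\delta_tA$. Induction on (1) gives
$$W_tu_i=f_t(s_i^2)w_i,\qquad B_t^\top e_i=s_ip_t(s_i^2)w_i,$$
and $W_t=W_0$ on $\operatorname{row}(A)^\perp$. The polynomials have nonnegative coefficients, so
$$q_t=\sum_is_i^2p_t(s_i^2)f_t(s_i^2)|w_i|^2\ge0.$$
Hence $\delta_t\le\eta/2$ and $\delta_t\beta\le1$.

Property 1 follows by induction from
$$f_{t+1}-sp_{t+1}=(1-\delta_t\kappa_ts)f_t-(1-\delta_ts)sp_t\ge(1-\delta_ts)(f_t-sp_t).$$

For property 2, use property 1 and the inequality $3q\le1+e^q$:
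$$\|W_{t+1}\|^2-\|W_t\|^2=2\delta_tq_t+\delta_t^2\sum_is_i^4p_t(s_i^2)^2|w_i|^2\le3\delta_tq_t\le\eta.$$
Thus $(f_T(\beta^2)^2-1)|w_1|^2\le\eta T$, and (3) gives the upper bound. Also $W_TW_T^\top\succeq I$, so $h_*\le|W_Tu|^2\le\chi^2f_T(\alpha^2)^2/S$.

For property 3, fix a complex $s$ with $\operatorname{Re}s>0$. We show by induction that $f_t(s^2)\ne0$ and that $\zeta_t=sp_t(s^2)/f_t(s^2)$ has nonnegative real part. We have $f_{t+1}=f_t(1+\delta_ts\zeta_t)$, which is nonzero because $-1/(\delta_ts)$ has negative real part. Next,
$$\zeta_{t+1}=\frac{\zeta_t+\delta_t\kappa_ts}{1+\delta_ts\zeta_t}.$$
Its real part is a positive multiple of
$$(1+\delta_t^2\kappa_t|s|^2)\operatorname{Re}\zeta_t+\delta_t(|\zeta_t|^2+\kappa_t)\operatorname{Re}s\ \ge0.$$
The values $s^2$ cover $\mathbb C\setminus(-\infty,0]$, and $f_t(0)=1$. □

### Part (a): slow heads

Convexity gives $(1+x)^\gamma\le1+Rx$ on $[0,\eta\alpha/2]$, since equality holds at both ends. For any $k_t\in[0,1]$, the product $\Pi(s)=\prod_{t<T}(1+\delta_tk_ts)$ therefore satisfies
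$$\Pi(\beta)\ge\Pi(\alpha)^\gamma. \tag{5}$$

If $\kappa_t\equiv0$, nothing moves. If $\kappa_t\equiv k^2>0$, take $k_t=k$. Step $t$ multiplies $kf_t(s^2)\pm sp_t(s^2)$ by $1\pm\delta_tks$, so $\Pi(s)/2\le f_T(s^2)\le\Pi(s)$ for $0\le s\le\beta$. Property 2 and (5) give $C\sqrt{ST}\ge cS^{\gamma/2}$. This is the first claim.

For the second claim, put $k_t=\max\{\sqrt{\kappa_t},1/T\}$ and $N_t=k_tf_t(s^2)+sp_t(s^2)$. The total variation of $\log k_t$ is at most $m\log T$. By (4),
$$k_tf_{t+1}+sp_{t+1}=(1+\delta_tk_ts)N_t-\delta_ts(k_t^2-\kappa_t)f_t.$$
The subtracted term lies in $[0,N_t/T]$, because $0\le k_t^2-\kappa_t\le k_t/T$. Replacing $k_t$ by $k_{t+1}$ on the left changes its logarithm by at most $|\log(k_{t+1}/k_t)|$. Since $(1-1/T)^T\ge1/4$,
$$\tfrac14T^{-m}\Pi(s)\le N_T/N_0\le T^m\Pi(s).$$
Moreover $1/T\le N_0\le1$ and $f_T/T\le N_T\le2f_T$. Hence
$$f_T(\alpha^2)\le T^{m+1}\Pi(\alpha),\qquad f_T(\beta^2)\ge\tfrac18T^{-m-1}\Pi(\beta).$$
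Property 2 and (5) now give $T^{(m+1)(\gamma+1)+1/2}\ge cS^{(\gamma-1)/2}$. □

### Part (b): rare updates

The logistic function is bounded by $1$ and is $1/4$-Lipschitz. By Cauchy–Schwarz and admissibility,
$$\|G_t\|\le\sqrt\Lambda,\qquad \|G_t-A/2\|\le\tfrac\Lambda4\|B_tW_t\|. \tag{6}$$
Put $g=\tau\eta^2\alpha^2/4$ and $H=AA^\top/\alpha^2$, so that $I\preceq H\preceq R^2I$. Since $\log S=\ell^2/(2\log R)$, the definitions give $n\asymp\ell$, $\tau\asymp\ell^2e^\ell$ and $R^{4n}\le e^\ell/\ell^2$. Consequently
$$g^n\asymp\ell\sqrt S,\qquad \ell R^{2n}/g\to0,\qquad \ell^2R^{4n}/\tau\le C\ell^{-2}. \tag{7}$$

Let $B^{(j)}$ be the head for $(j-1)\tau<t\le j\tau$, with $B^{(0)}=0$, and let $b_j=\|B^{(j)}\|$. Then $B^{(1)}=\frac\eta2AW_0^\top$. By (3), all $r+1$ singular values of $\tau B^{(1)}$ are of order $g/\sqrt S$.

*The head performs a power iteration.* We claim that, for a constant $C_0$ and $1\le j\le n$,
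$$2b_{j-1}\le b_j\le(gR^2+C_0)^{j-1}b_1\le2(gR^2)^{j-1}b_1. \tag{8}$$
The last inequality holds because $n/g\to0$, and the case $j=1$ is immediate.

Suppose (8) holds up to some $j<n$. Then
$$\tau\sum_{i\le j}b_i\le2\tau b_j\le C\ell R^{2n}/g=o(1).$$
So $\|W_t\|_{\rm op}\le2$ for $t\le j\tau+1$, and $\|G_t-A/2\|\le Cb_j$ for $t\le j\tau$. Equation (1) gives
$$\begin{aligned}
B^{(j+1)}-B^{(j)}&=\tfrac\eta2AW_{j\tau}^\top+O(b_j),\\
B^{(j)}-B^{(j-1)}&=\tfrac\eta2AW_{(j-1)\tau}^\top+O(b_j),\\
W_{j\tau}^\top-W_{(j-1)\tau}^\top&=\tfrac{\eta\tau}2A^\top B^{(j)}+O(b_j+\tau b_j^2).
\end{aligned}$$
The second line shows that $\frac\eta2AW_{(j-1)\tau}^\top=O(b_j)$. Substituting the third line into the first and using $\tau b_j\le1$, we obtain
$$\|B^{(j+1)}-gHB^{(j)}\|\le C_0b_j, \tag{9}$$
with $C_0$ independent of $j$ and $S$. This proves (8) at $j+1$.

Iterating (9) and using (8),
$$\|B^{(n)}-(gH)^{n-1}B^{(1)}\|\le Cn(gR^2)^{n-2}b_1=o(g^{n-1}b_1).$$
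Since $H\succeq I$, it follows from (7) and (8) that
$$\tau\,\sigma_{\min}(B^{(n)})\ge c\ell,\qquad \tau b_n\le C\ell R^{2n}.$$

*The last period writes the cue into the encoder.* During this period $\|W_t\|_{\rm op}\le2+C\tau b_n$. Thus
$$\|B_tW_t\|\le C\ell^2R^{4n}/\tau\le C\ell^{-2}.$$
The same bound holds at earlier steps, which proves the statement about the loss.

Choose $z\in\mathbb R^K$ of least norm with
$$B^{(n)}z=\frac{2e_0}{\eta(\tau-1)|A^\top e_0|}.$$
As $|A^\top e_0|\ge\alpha$, we have $|z|\le C/\ell$. By (1) and (6),
$$W_{n\tau}^\top z=W_{(n-1)\tau+1}^\top z+\eta\sum_{t=(n-1)\tau+1}^{n\tau-1}G_t^\top B^{(n)}z=u+O(1/\ell).$$
Therefore $1-h(W_{n\tau})=\operatorname{dist}(u,\operatorname{row}W_{n\tau})^2\le C/\log S$. □

**Remark A.1 (Gradient flow).** Under gradient flow, train the head at unit rate for a time $d=\tau^{-1/2}$ at the start of each period of length $\tau$. Take
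$$n=\Big\lfloor\frac{\sqrt2\,\ell-2\log\ell}{4\log R}\Big\rfloor,\qquad g=\frac{\alpha^2d\tau}4=(\ell\sqrt S)^{1/n}.$$
Then $\tau\asymp\ell^2e^{\sqrt2\ell}$ and (7) holds.

By (6), the head's increment during $[j\tau,j\tau+d']$, for $d'\le d$, is $\frac{d'}2AW_{j\tau}^\top+O(d\bar b)$, where $\bar b$ is its largest norm during the update. For $j=0$ this gives $B^{(1)}=\frac d2AW_0^\top+o(d/\sqrt S)$. For $j\ge1$ the induction gives
$$\bar b\le C\big(b_j+d\|AW_{j\tau}^\top\|\big)\le Cgb_j.$$
Since $dg=O(1)$, the error is again $O(b_j)$, so (9) holds. The rest of the proof applies with sums replaced by integrals, and $T\le C\ell^3e^{\sqrt2\ell}=S^{o(1)}$.

### Part (c): optimality

Let $J=\log\big(f_T(\beta^2)/f_T(\alpha^2)\big)$. Property 2 gives
$$J\le\tfrac12\log T+C. \tag{10}$$

*The head receives little training in total.* Put $M=\sum_{t<T}\delta_t\kappa_t$ and $y_t(s)=s^2p_t(s^2)/f_t(s^2)\in[0,s]$. By (4),
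$$f_{t+1}=f_t(1+\delta_ty_t),\qquad y_{t+1}=\frac{y_t+\delta_t\kappa_ts^2}{1+\delta_ty_t}.$$
The difference $\Delta_t=y_t(\beta)-y_t(\alpha)$ starts at zero and satisfies
$$\Delta_{t+1}=\frac{\delta_t\kappa_t(\beta^2-\alpha^2)}{1+\delta_ty_t(\beta)}+\frac{(1-\delta_t^2\kappa_t\alpha^2)\Delta_t}{(1+\delta_ty_t(\beta))(1+\delta_ty_t(\alpha))}.$$
Hence $\Delta_t\ge0$, and
$$\Delta_{t+1}\ge\tfrac12\delta_t\kappa_t(\beta^2-\alpha^2)+(1-3\beta\delta_t)\Delta_t.$$
Also
$$J=\sum_{t<T}\log\frac{1+\delta_ty_t(\beta)}{1+\delta_ty_t(\alpha)}\ge\frac12\sum_{t<T}\delta_t\Delta_t.$$
Summing the inequality for $\Delta_{t+1}$ gives $\frac12(\beta^2-\alpha^2)M\le\beta+6\beta J$. By (10), $M\le C\log T$.

*Every factor of the filter favours the context.* By property 3,
$$f_T(z)=\prod_j(1+x_jz/\alpha^2),\qquad x_j>0.$$
Since $p_t(0)\le M$,
$$\sum_jx_j=\alpha^2f_T'(0)=\alpha^2\sum_{t<T}\delta_tp_t(0)\le\bar x:=CT\log T.$$
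Enlarge this constant so that $\bar x\ge1/\log R$.

The function $v\mapsto\log(R^2-(R^2-1)e^{-v})$ is concave and vanishes at $0$. At $v=\log(1+x)$ it equals $\log\frac{1+R^2x}{1+x}$, which is at least $2\log R-1/x$. Comparison with its chord on $[0,\log(1+\bar x)]$ gives
$$J=\sum_j\log\frac{1+R^2x_j}{1+x_j}\ \ge\ \frac{2\log R-1/\bar x}{\log(1+\bar x)}\,\log f_T(\alpha^2).$$
With (10) and property 2, this becomes
$$(\log T+C)(\log T+\log\log T+C)\ge(\log S-C)(2\log R-1/\bar x).$$

The last factor is at least $\log R$, so $\log T\ge c\sqrt{\log S}$. Then $(\log S)/\bar x\to0$, and the right side is at least $\ell^2-C$. If $\log T>\ell$ we are done. Otherwise $\log\log T\le\log\ell$, and the arithmetic–geometric mean inequality gives
$$\log T+\tfrac12\log\ell+C\ge\ell.\qquad\square$$

## B Proof of Theorem 2

We use coordinates in which the $u_j$ are the standard basis. Put $\varsigma_i^2=\sigma_i^2-\sigma^2$. Then $\varsigma_0=0$, $\varsigma_i\le C\sigma$ and $\sigma^2\asymp1/\log S$.

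The margin $U=Y\langle\Theta,X\rangle$ is Gaussian, with mean and variance
$$q=\sum_is_i\Theta_{ii},\qquad v^2=\sigma^2\|\Theta\|^2+\sum_i\varsigma_i^2\Theta_{ii}^2.$$
Let $\psi(x)=1/(1+e^x)$, $\rho=\mathbb E\psi(U)$ and $\omega=\mathbb E[\psi(U)(1-\psi(U))]/\rho\in(0,1)$. Gaussian integration by parts gives
$$G=\rho(\tilde A-\omega\sigma^2\Theta),\qquad \tilde A=\sum_i\tilde s_ie_iu_i^\top,\qquad \tilde s_i=s_i-\omega\varsigma_i^2\Theta_{ii}.$$
Primes denote derivatives in the clock $\theta=\sqrt\kappa\int\rho\,dt$. This clock tends to infinity, because $\rho\ge\frac12\Pr(U\le0)\ge\frac12\Phi(-\|A\|/\sigma)$.

**Lemma B.1 (Exact reduction).** *There are functions $\varphi_i\ge0$ and $d_i\ge1$, starting at $0$ and $1$ and constant for $i>r$, with the following properties. Put*
$$f_i=\sqrt{d_i}\cosh\varphi_i,\qquad x_i=\sqrt\kappa\sinh\varphi_i\cosh\varphi_i,$$
*and let $P$ project onto $\operatorname{row}(W_0\operatorname{diag}\sqrt d)$. Then for $i\le r$ we have $\Theta_{ii}=x_iP_{ii}$ and*
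$$\begin{aligned}
\varphi_i'&=s_i-\omega(\sigma^2+\varsigma_i^2P_{ii})x_i,\\
(\log d_i)'&=2\omega\sigma^2x_i\tanh\varphi_i,\\
(\log f_i)'&=\tilde s_i\tanh\varphi_i.
\end{aligned} \tag{11}$$
*Moreover,*
$$\frac{P_{ii}}{1-P_{ii}}\asymp\frac{d_i}S,\qquad \frac{h(W)}{1-h(W)}\asymp\frac{f_0^2}S. \tag{12}$$

*Proof.* Put $V=B/\sqrt\kappa$ and $\nu=\sqrt\kappa\,\omega\sigma^2$. The flow conserves $WW^\top-V^\top V=I$. Therefore
$$W'=V^\top\tilde A-\nu V^\top V\,W,\qquad (V^\top)'=W\tilde A^\top-\nu(I+V^\top V)V^\top.$$
Regard $\tilde A$, $\nu$ and $V^\top V$ as given coefficients of a linear system for $(W,V^\top)$. Define
$$D'=-\nu V^\top VD,\qquad f_i'=\tilde s_ig_i,\qquad g_i'=\tilde s_if_i-\nu g_i,$$
starting from $D=I$, $f_i=1$ and $g_i=0$. For $i>r$ keep $f_i=1$ and $g_i=0$. Substitution and uniqueness give
$$W=DW_0\operatorname{diag}f,\qquad V^\top e_i=g_iDW_0u_i.$$

The quantity $d_i=f_i^2-g_i^2$ has derivative $2\nu g_i^2\ge0$. We may thus write $(f_i,g_i)=\sqrt{d_i}(\cosh\varphi_i,\sinh\varphi_i)$. The conservation law says that $Q=DW_0\operatorname{diag}\sqrt d$ has orthonormal rows. Hence $P=Q^\top Q$ and $\Theta_{ii}=x_iP_{ii}$. Differentiation gives (11). Since $\varphi_i'=s_i>0$ whenever $\varphi_i=0$, we have $\varphi_i\ge0$.

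For (12), take any weights $\lambda_j\ge1$ that equal $1$ for $j>r$, and put $w_j=W_0u_j$. Let $\pi$ be the $i$th diagonal entry of the projection onto $\operatorname{row}(W_0\operatorname{diag}\sqrt\lambda)$. By the Sherman–Morrison formula,
$$\frac\pi{1-\pi}=\lambda_iw_i^\top Z^{-1}w_i,\qquad Z=\sum_{j\ne i}\lambda_jw_jw_j^\top\succeq I-w_iw_i^\top\succeq I/2.$$
This is at most $2\chi^2\lambda_i/S$.

For the lower bound, (3) provides a unit vector $z$, orthogonal to every $w_j$ with $j\le r$ and $j\ne i$, such that $z^\top w_i\ge1/(\chi\sqrt S)$. Then $z^\top Zz\le1$, and Cauchy–Schwarz gives $w_i^\top Z^{-1}w_i\ge1/(\chi^2S)$. Apply these bounds with $\lambda=d$ and with $\lambda=f^2$. □

In particular $q\ge0$ and $\tilde s_i\le s_i$.

**Lemma B.2 (The head does not overshoot).** *At all times, $x_i\le C(\log S)^{3/2}$.*

*Proof.* Let $p$ be the density of $U$ when $v>0$. Then
$$\frac{d}{dt}\|B\|^2=2\kappa\,\mathbb E[U\psi(U)]=2\kappa\int_0^\infty x\psi(x)p(x)\big(1-e^{x(1-2q/v^2)}\big)dx.$$
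This is nonpositive when $v^2\ge2q$, and hence when $\|\Theta\|\ge2\|A\|/\sigma^2$.

Put $\mathcal J=\|B\|^2+\|B\|^4/\kappa$. The conservation law gives $\mathcal J/(r+1)\le\|\Theta\|^2\le\mathcal J$. So $\mathcal J$, which starts at zero, cannot exceed $4(r+1)\|A\|^2/\sigma^4$. It follows that $v\le C\sigma\|\Theta\|\le C\sqrt{\log S}$.

Because $q\ge0$,
$$\Pr(U<-1)\le p(-1)v\sqrt{\pi/2},\qquad \mathbb E[\psi(U);U\ge-1]\ge p(-1)/2.$$
Thus $\rho\le(1+\sqrt{2\pi}\,v)\,\mathbb E[\psi(U);U\ge-1]$. On $[-1,\infty)$ we have $1-\psi\ge1/(1+e)$, so $\omega\ge c/\sqrt{\log S}$. This also holds when $v=0$, where $\omega=1/2$. By (11), $\varphi_i'<0$ whenever $x_i>C(\log S)^{3/2}$. □

### Part (a): a given rate

Put $\mathcal I=\{i\ge1:R_i>1+a\}$ and $E_{\mathcal I}=\sum_{i\in\mathcal I}E_i$.

*The final clock value.* Since $\kappa\le1$, equation (11) gives $\varphi_i'\ge s_i/2$ whenever $\sinh2\varphi_i\le s_i/\sigma_i^2$. Hence $\tanh\varphi_i=1-o(1)$, uniformly for $\theta\ge\log\log S$. We have $(\log f_0)'=\alpha\tanh\varphi_0$, and (12) gives $f_0^2\asymp S$ at time $T$. The clock then reads
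$$\theta_T=(1+o(1))\frac{\log S}{2\alpha},\qquad\text{and}\qquad T=\kappa^{-1/2}\int_0^{\theta_T}\frac{d\theta}\rho. \tag{13}$$

*Upper bound.* Assume $a\ne R_i-1$ for all $i\ge1$. By (12), $\Theta_{ii}\le C\sqrt\kappa f_i^2/S$. Up to time $T$ this is bounded for $i=0$. For $i\ge1$ outside $\mathcal I$, it is at most $S^{R_i-1-a+o(1)}=o(1)$, since $f_i\le e^{s_i\theta}$. Cauchy–Schwarz gives
$$q\le C+\sum_{i\in\mathcal I}s_i\Theta_{ii}\le C+v\sqrt{2E_{\mathcal I}\log S}.$$
Therefore
$$\rho\ge\psi(C)\,\Phi\big(-\sqrt{2E_{\mathcal I}\log S}\big)=S^{-E_{\mathcal I}-o(1)}.$$
Now (13) gives $T\le S^{\Psi(a)+o(1)}$.

*Lower bound.* Fix $\epsilon\in(0,1)$ with $(1-\epsilon)R_i>1+a+3\epsilon$ for all $i\in\mathcal I$, and put $\theta_1=(1-\epsilon)\theta_T$. We first show that for $i\in\mathcal I$, uniformly on $[\theta_1,\theta_T]$,
$$\varphi_i=(a/2+o(1))\log S,\qquad P_{ii}=1-o(1). \tag{14}$$

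Lemma B.2 gives the upper bound on $\varphi_i$. While $\varphi_i\le\frac{a_S}2\log S$ we have $x_i\le1$, and so $\varphi_i'\ge s_i-o(1)$. Thus $\varphi_i$ reaches that level before $\theta_1$ and cannot fall below it.

To estimate $P_{ii}$, let $\Xi=2(s_i\theta-\varphi_i)$. This function is nondecreasing, and $\Xi(\theta_1)\ge(1+2\epsilon)\log S$. By (11),
$$(\log d_i)'=\Xi'\cdot\frac{\sigma^2\tanh\varphi_i}{\sigma^2+\varsigma_i^2P_{ii}}.$$
The interval $\theta\le\log\log S$ contributes only $O(\log\log S)$ to $\Xi$. Afterwards the fraction is at least $c$, and by (12) it is $1-o(1)$ while $d_i\le S/\log S$. So $d_i$ reaches $S/\log S$ before $\Xi$ reaches $(1+\epsilon)\log S$. The remaining increase of $\Xi$ gives $d_i(\theta_1)\ge S^{1+c\epsilon}/\log S$. As $d_i$ is nondecreasing, (12) completes the proof of (14).

Now put $y_i=\omega\sigma_i^2\Theta_{ii}$. By (11), $y_i\ge P_{ii}(s_i-\varphi_i')\ge0$. By (14), the average of $y_i$ over $[\theta_1,\theta_T]$ is therefore at least $s_i-o(1)$.

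At a fixed time, the centred Gaussian variable $\xi=-\sum_{i\in\mathcal I}y_iN_{ii}/\sigma_i^2$ has variance $\mathcal V=\sum_{i\in\mathcal I}y_i^2/\sigma_i^2$. Integration by parts shows that its mean under the probability measure reweighted by $\psi(U)/\rho$ is also $\mathcal V$. Jensen's inequality and $\psi\le1$ give
$$e^{\mathcal V}\le\mathbb E[\psi(U)e^\xi]/\rho\le e^{\mathcal V/2}/\rho,\qquad\text{so}\qquad \frac1\rho\ge\exp\sum_{i\in\mathcal I}\frac{y_i^2}{2\sigma_i^2}.$$
The right side is convex in $(y_i)$. Averaging over $[\theta_1,\theta_T]$ in (13), we obtain
$$T\ge\kappa^{-1/2}\,\epsilon\theta_T\exp\sum_{i\in\mathcal I}\frac{(s_i-o(1))^2}{2\sigma_i^2}=S^{\Psi(a)-o(1)}.\qquad\square$$

### Part (b): the best rate

Every sequence of rates has a subsequence on which $a_S$ converges in $[0,\infty]$. A finite limit is covered by part (a). If the limit is infinite, (13) still holds and gives $T\ge\kappa^{-1/2}$, which exceeds every power of $S$. This proves the lower bound.

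The function $\Psi$ is right-continuous and increases between finitely many downward jumps. Its minimum is therefore attained, and can be approached through values $a\ne R_i-1$. Part (a) then gives the upper bound.

If all $R_i$ with $i\ge1$ equal $R$, then $\Psi(a)=a+E$ for $a<R-1$, and $\Psi(a)=a$ otherwise. Its minimum is $\min\{R-1,E\}$. □

**Provenance.** The conservation law is from Du et al. (2018), and the change to a residual clock follows the proof in Anonymous (2027). Early training was related to power iteration by Stöger & Soltanolkotabi (2021), and perturbed power iterations were analysed by Hardt & Price (2014). Property 3 of Lemma A.1 is a variant of the classical real-spectrum property of loaded strings (Gantmacher & Krein, 2002). The factorization in Lemma B.1 adapts the squared-loss Riccati method of Fukumizu (1998) and Dominé et al. (2025). The bound on $1/\rho$ is the Gaussian level-one inequality (compare Talagrand, 1996). What we claim as new are the training-time bounds of Theorems 1 and 2.
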